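# A Short Proof of the Box Convolution Theorem for Bisubmodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be a bisubmodular function on a signed ring family over a finite set, with $f(\emptyset,\emptyset)=0$, and let $w^-\le w^+$ be the bounds of a box. Fujishige and Patkar proved that the box convolution $f\circ w$ is bisubmodular and that, when the box meets the polyhedron of $f$, it describes their intersection. We derive bisubmodularity in a few lines from a triangle inequality and its equality case. The reason is that the reduced union and the intersection of two signed sets are both nondecreasing functions of their sum. The proof covers arbitrary totally ordered additive groups, infinite bounds, and boxes that miss the polyhedron. We also give a two-element counterexample to the theorem on the Dilworth truncation stated in the same paper.

**Key words:** *bisubmodular functions, box convolution, infimal convolution, Dilworth truncation*

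**Mathematics Subject Classification:** *90C27, 90C47, 90C57*

## 1 Introduction

Imposing upper bounds on the coordinates of a polymatroid gives another polymatroid, whose rank function is a convolution (see [4, 6]). For bisubmodular polyhedra, Cunningham and Green-Krótki [3] found a min-max formula under upper bounds. Fujishige and Patkar [7] treated two-sided bounds by introducing the box convolution. Their main result is that this convolution is bisubmodular [7, Theorem 3.2], and they identify its polyhedron in [7, Theorem 3.4].

The proof of bisubmodularity in [7] works with eight auxiliary sets and regroups terms by eight applications of two set identities. Two later arguments concern the polyhedral side of the theorem. Murota and Tamura [11, Sec. 3.4] obtain the associated min-max formula for integer data from their Fenchel duality theorem for integrally convex functions, which rests on Fourier–Motzkin elimination. Eur, Fink, Larson and Spink [5, Proposition 2.12] use normal fans to treat nonempty intersections of lattice bisubmodular polyhedra with unit cubes.

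The present note proves both theorems of Fujishige and Patkar on the convolution directly from the definitions, in their full generality. We write the convolution as $\min_b\{f(b)+w(a-b)\}$. Its bisubmodularity then follows from the single line (3.6) below. No auxiliary sets, duality theorem or polyhedral theory are needed.

Several ingredients have precedents. Combining two minimizers is the standard way to treat a convolution or a partial minimization (see [6] and [10, Chap. 7]), and a separable function also represents the box in [11]. Iwata, Wahlström and Yoshida [8, Sec. 3.1] describe the two operations on signed sets as roundings of the midpoint, and note that $\max\{0,s-t\}$ is bisubmodular. Reidl and Wahlström [12, Lemma 5.9] prove that tree metrics are strongly tree-submodular in the sense of Kolmogorov [9]. For finite real bounds, the inequality between the two ends of (3.6) follows from either fact by scaling, adding linear terms and summing over coordinates. What we contribute is the reduction of the box convolution theorem to this inequality, and its derivation from monotonicity alone.

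Section 2 fixes the notation. Section 3 proves the two theorems and then recovers the feasibility criterion and the min-max formula. Section 4 shows that the other, independent, assertion of [7], on the Dilworth truncation, is false as stated.

## 2 Basic Definitions

Let $E$ be a finite nonempty set. As in [7], $\mathbb R$ may stand for any totally ordered additive (abelian) group. For $x\in\mathbb R^E$ and $z\in\mathbb Z^E$ put $\langle x,z\rangle=\sum_{e\in E}z(e)x(e)$, and for $X\subseteq E$ put $x(X)=\sum_{e\in X}x(e)$.

A *signed set* is a pair $(X,Y)$ of disjoint subsets of $E$. We identify it with the vector equal to $1$ on $X$, to $-1$ on $Y$, and to $0$ elsewhere. The collection $3^E$ of signed sets is thus $\{-1,0,1\}^E$, and $(\emptyset,\emptyset)=\mathbf 0$. The *reduced union* and the *intersection* are

$$
\begin{aligned}
(X_1,Y_1)\sqcup(X_2,Y_2)&=\big((X_1\cup X_2)\setminus(Y_1\cup Y_2),\ (Y_1\cup Y_2)\setminus(X_1\cup X_2)\big),\\
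(X_1,Y_1)\sqcap(X_2,Y_2)&=(X_1\cap X_2,\ Y_1\cap Y_2).
\end{aligned}
$$

In vector notation these definitions read as follows, for $a,b\in3^E$ and $e\in E$:

$$
\begin{array}{c|rrrrr}
(a+b)(e)&-2&-1&0&1&2\\ \hline
(a\sqcup b)(e)&-1&-1&0&1&1\\
(a\sqcap b)(e)&-1&0&0&0&1
\end{array}
\tag{2.1}
$$

Observe that *the two lower rows are nondecreasing and add up to the top row.*

A family $\mathcal F\subseteq3^E$ closed under $\sqcup$ and $\sqcap$ is a *signed ring family*. A function $f:\mathcal F\to\mathbb R$ on such a family is *bisubmodular* if

$$
f(a\sqcup b)+f(a\sqcap b)\le f(a)+f(b)\qquad(a,b\in\mathcal F).\tag{2.2}
$$

If in addition $\mathbf 0\in\mathcal F$ and $f(\mathbf 0)=0$, then $(\mathcal F,f)$ is a *bisubmodular system*. For any function $f:\mathcal F\to\mathbb R$ we write

$$
\mathrm P_*(f)=\{x\in\mathbb R^E\mid \forall a\in\mathcal F:\ \langle x,a\rangle\le f(a)\}.
$$

## 3 The Box Convolution Theorem

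Fix a bisubmodular system $(\mathcal F,f)$ and bounds $w^-\in(\mathbb R\cup\{-\infty\})^E$ and $w^+\in(\mathbb R\cup\{+\infty\})^E$ with $w^-\le w^+$. The corresponding box is $\mathrm P_*(w)=\{x\in\mathbb R^E\mid w^-\le x\le w^+\}$.

The *box-bisubmodular function* of [7] is $w(X,Y)=w^+(X)-w^-(Y)$. We extend it to all $z\in\mathbb Z^E$ by

$$
w(z)=\sum_{e:\,z(e)>0}z(e)w^+(e)+\sum_{e:\,z(e)<0}z(e)w^-(e)\ \in\mathbb R\cup\{+\infty\}.\tag{3.1}
$$

This function satisfies the triangle inequality

$$
w(u+v)\le w(u)+w(v),\quad\text{with equality if }u(e)v(e)\ge0\text{ for all }e\in E.\tag{3.2}
$$

Indeed, (3.1) charges $w^+(e)$ for each positive unit in coordinate $e$ and $-w^-(e)$ for each negative unit. Adding $u$ and $v$ only cancels pairs of opposite units, and each such pair was charged $w^+(e)-w^-(e)\ge0$.

The *box convolution* is defined in [7, (3.3)], for $(X,Y)\in3^E$, by

$$
f\circ w(X,Y)=\min_{(\hat X,\hat Y)\in\mathcal F}\big\{f(\hat X,\hat Y)+w(X\setminus\hat X,\,Y\setminus\hat Y)+w(\hat Y\setminus Y,\,\hat X\setminus X)\big\}.\tag{3.3}
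$$

Put $a=(X,Y)$ and $b=(\hat X,\hat Y)$. The two arguments of $w$ in (3.3) add up to $a-b$, and they have opposite signs in no coordinate. By the equality case of (3.2),

$$
f\circ w(a)=\min_{b\in\mathcal F}\{f(b)+w(a-b)\}.\tag{3.4}
$$

The choices $b=a$ and $b=\mathbf 0$ give

$$
f\circ w\le f\ \text{ on }\mathcal F,\qquad f\circ w\le w\ \text{ on }3^E.\tag{3.5}
$$

We take $\mathcal G=\{a\in3^E\mid f\circ w(a)<+\infty\}$ as the domain of $f\circ w$. By (3.5) it contains $\mathcal F$, and it equals $3^E$ when the bounds are finite.

**Theorem 3.1** (Fujishige–Patkar [7, Theorem 3.2])**.** *The family $\mathcal G$ is a signed ring family, and $f\circ w$ is bisubmodular on it.*

*Proof.* Let $a_1,a_2\in\mathcal G$, and let $b_1,b_2\in\mathcal F$ attain the respective minima in (3.4). Put

$$
u=(a_1\sqcup a_2)-(b_1\sqcup b_2),\qquad v=(a_1\sqcap a_2)-(b_1\sqcap b_2).
$$

The rows of (2.1) are nondecreasing, so $u(e)$ and $v(e)$ are both nonnegative if $(a_1+a_2)(e)\ge(b_1+b_2)(e)$, and both nonpositive otherwise. Also, (2.1) gives $u+v=(a_1-b_1)+(a_2-b_2)$. Hence, by (3.2),

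$$
w(u)+w(v)=w(u+v)\le w(a_1-b_1)+w(a_2-b_2).\tag{3.6}
$$

Using (3.4), and then (2.2) and (3.6), we obtain

$$
\begin{aligned}
f\circ w(a_1\sqcup a_2)+f\circ w(a_1\sqcap a_2)
&\le f(b_1\sqcup b_2)+f(b_1\sqcap b_2)+w(u)+w(v)\\
&\le f\circ w(a_1)+f\circ w(a_2).
\end{aligned}
$$

In particular, both terms on the left are finite, so $\mathcal G$ is closed under $\sqcup$ and $\sqcap$. □

Theorem 3.1 does not require the box to meet $\mathrm P_*(f)$. When it does, the polyhedron of the convolution is identified by the argument of [7], which we include in vector notation.

**Theorem 3.2** (Fujishige–Patkar [7, Theorem 3.4])**.** *If $\mathrm P_*(f)\cap\mathrm P_*(w)\ne\emptyset$, then $f\circ w(\mathbf 0)=0$ and*

$$
\mathrm P_*(f\circ w)=\mathrm P_*(f)\cap\mathrm P_*(w).
$$

*Proof.* For $x\in\mathrm P_*(f)\cap\mathrm P_*(w)$, $a\in3^E$ and $b\in\mathcal F$ we have

$$
\langle x,a\rangle=\langle x,b\rangle+\langle x,a-b\rangle\le f(b)+w(a-b).
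$$

Thus $x\in\mathrm P_*(f\circ w)$, and $f\circ w(\mathbf 0)\ge0$. The reverse inclusion and the reverse inequality follow from (3.5). □

This completes the proof of the box convolution theorem. Its min-max consequences use one further fact, the classical greedy property of bisubmodular systems (see [1, 2, 6]). We recall the greedy argument so that these consequences, too, are proved here over any ordered group.

**Lemma 3.3.** *For every bisubmodular system $(\mathcal H,h)$ and every $a\in\mathcal H$, some $x\in\mathrm P_*(h)$ satisfies $\langle x,a\rangle=h(a)$.*

*Proof.* Put $M=\max h-\min h$. The convolution of $h$ with the box $[-M,M]^E$ agrees with $h$ on $\mathcal H$, since every nonzero difference in (3.4) is charged at least $M$. By Theorem 3.1 we may therefore assume $\mathcal H=3^E$. Reversing the sign of a coordinate commutes with $\sqcup$ and $\sqcap$, so we may also assume $a\ge\mathbf 0$.

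List $E$ as $e_1,\dots,e_n$, with the support of $a$ first. Put $c_i=(\{e_1,\dots,e_i\},\emptyset)$ for $0\le i\le n$, and define $x(e_i)=h(c_i)-h(c_{i-1})$. The function $d(b)=h(b)-\langle x,b\rangle$ is bisubmodular. It vanishes at every $c_i$, and hence at $a$. It remains to show that $d\ge0$.

If $b\ge\mathbf 0$ has its last nonzero entry at $e_i$, then $b\sqcup c_{i-1}=c_i$, so $d(b)\ge d(b\sqcap c_{i-1})$. Induction on the size of the support gives $d(b)\ge0$ for all $b\ge\mathbf 0$. For arbitrary $b\in3^E$, both $b\sqcup c_n$ and $b\sqcap c_n$ are nonnegative, so $d(b)\ge d(b\sqcup c_n)+d(b\sqcap c_n)\ge0$. □

**Corollary 3.4.** *The set $\mathrm P_*(f)\cap\mathrm P_*(w)$ is nonempty if and only if*

$$
w^-(X)-w^+(Y)\le f(X,Y)\qquad((X,Y)\in\mathcal F).\tag{3.7}
$$

*In that case, for every $a\in\mathcal G$,*

$$
\max\{\langle x,a\rangle\mid x\in\mathrm P_*(f)\cap\mathrm P_*(w)\}=f\circ w(a).\tag{3.8}
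$$

*Proof.* By (3.4) and (3.5), condition (3.7) is equivalent to $f\circ w(\mathbf 0)=0$. It is therefore necessary by Theorem 3.2. If it holds, then $(\mathcal G,f\circ w)$ is a bisubmodular system by Theorem 3.1. For $a\in\mathcal G$, Lemma 3.3 gives $x\in\mathrm P_*(f\circ w)$ with $\langle x,a\rangle=f\circ w(a)$. This $x$ lies in $\mathrm P_*(f)\cap\mathrm P_*(w)$ by (3.5), and it is a maximizer by Theorem 3.2. □

**Remark 3.5.** Condition (3.7) is the criterion of [7, Theorem 3.8], in the form (3.47) given there. Taking $\mathbb Z$ as the ordered group shows that, for integer data satisfying (3.7), the maximum in (3.8) is attained at an integral point. Taking $w^+$ finite, $w^-\equiv-\infty$ and $a=(E,\emptyset)$ gives the formula of Cunningham and Green-Krótki [3], as extended to signed ring families in [7]:

$$
\max\{x(E)\mid x\in\mathrm P_*(f),\ x\le w^+\}=\min_{(X,Y)\in\mathcal F}\{f(X,Y)+w^+(E\setminus X)+w^+(Y)\},
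$$

provided that the maximization problem is feasible.

## 4 A Counterexample on the Dilworth Truncation

Now let $f:\mathcal F\to\mathbb R$ be bisubmodular with $\mathbf 0\in\mathcal F$ and $f(\mathbf 0)<0$. Assumption (A) of [7] is that the system

$$
\langle x,a\rangle\le f(a)\qquad(a\in\mathcal F\setminus\{\mathbf 0\})\tag{4.1}
$$

has a solution. The *Dilworth truncation* $\hat f$ has $\hat f(\mathbf 0)=0$. For nonzero $a\in\mathcal F$, the value $\hat f(a)$ is the minimum of $\sum_i f(a_i)$ over all ways of writing $a=\sum_i a_i$ with nonzero $a_i\in\mathcal F$ of pairwise disjoint supports. Theorem 4.1 of [7] asserts that $\hat f$ is bisubmodular under (A).

**Proposition 4.1.** *Let $E=\{1,2\}$ and define $f$ on $3^E$ by $f(X,Y)=2$ if $X\ne\emptyset$, and $f(\emptyset,Y)=-1$. Then $f$ is bisubmodular and satisfies* (A)*, but $\hat f$ is not bisubmodular.*

*Proof.* The positive parts of $(X_1,Y_1)\sqcup(X_2,Y_2)$ and $(X_1,Y_1)\sqcap(X_2,Y_2)$ are contained in $X_1\cup X_2$ and $X_1\cap X_2$, respectively. The number of nonempty sets among these two is at most the number among $X_1,X_2$. Hence $f$ is bisubmodular. The vector $x=(1,1)$ solves (4.1).

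Take $a=(\{1,2\},\emptyset)$ and $b=(\emptyset,\{2\})$, so that $a\sqcup b=(\{1\},\emptyset)$ and $a\sqcap b=\mathbf 0$. We have $\hat f(a)=\min\{2,\,2+2\}=2$, $\hat f(b)=-1$ and $\hat f(a\sqcup b)=2$. Therefore

$$
\hat f(a)+\hat f(b)=1<2=\hat f(a\sqcup b)+\hat f(a\sqcap b).\qquad\square
$$

**Remark 4.2.** In this example $\mathrm P_*(\hat f)=\{(1,1)\}$, while $\hat f(\{1\},\emptyset)=2$. Thus the tightness formula (4.19) of [7, Theorem 4.2] fails as well. The box convolution theorem does not depend on either assertion.
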